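# A PROJECTED SECANT ALGORITHM OF NEARLY OPTIMAL ORDER FOR MATHEMATICAL PROGRAMS WITH EQUILIBRIUM CONSTRAINTS UNDER QUADRATIC GROWTH

Claude

*Autonomous unpublished manuscript*

**Abstract**

A mathematical program with equilibrium constraints (MPEC) is reduced locally to an overdetermined system of equations, and a secant algorithm is built on this reduction. The second derivatives of the data are assumed Hölder continuous with a known exponent $\nu$, but are never evaluated. If the iterates are bounded, the constraints admit local error bounds, and the constraint violation has no infeasible stationary point, then all accumulation points are B-stationary. If quadratic growth holds at one of them, the whole sequence converges to it Q-superlinearly, eventually with one evaluation of first derivatives per iteration. The R-order is at least the root $\tau_d>1$ of $t^{d+1}=t^d+\nu$, where $d$ is the dimension of the null space of the active gradients. Linear independence, strict complementarity and hypotheses on the secant matrices are not needed. No deterministic first-order method can guarantee an order above $\tau_{\max\{1,d-1\}}$ per evaluation.

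2020 Mathematics Subject Classification: 90C33, 90C53, 65K05.

Keywords and phrases: mathematical program with equilibrium constraints, secant algorithm, quadratic growth, global convergence, order of convergence.

## 1. Introduction

The subject of this paper is the problem

$$\min f(x,y)\quad\text{s.t.}\quad 0\le F(x,y)\perp y\ge 0, \tag{1.1}$$

with $f:R^{n+m}\to R$ and $F:R^{n+m}\to R^m$. Zhu, Fang and Zhang [21] treated it by smoothing and a projected variable metric step. Their superlinear convergence result [21, Theorem 4.1] needs linearly independent constraint gradients, strict complementarity and a second order sufficient condition. It also assumes that the matrices are uniformly positive definite, converge and satisfy a Dennis–Moré condition, and that the smoothing parameter is small relative to the step. No order of convergence is obtained.

Other work has relaxed some of these conditions. Jiang and Ralph [11] proved local superlinear convergence of quasi-Newton piecewise SQP. The Newton methods of [7, 9] and the recent analysis [15] allow strict complementarity to fail. For nonlinear data, however, they use constraint qualifications that make the multiplier unique, and their superlinear rates use exact or asymptotically exact Hessians. The method of [6] uses second derivatives and an error bound for the stationarity system. Nurkanović and Leyffer [16] compute B-stationary points under MPEC-MFCQ by solving a sequence of nonlinear programs. For ordinary nonlinear programs, Anitescu [2] obtained a superlinear rate under MFCQ and quadratic growth, using second derivatives and quadratically constrained subproblems.

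Orders of convergence are known mainly for regular problems. For $n$ equations with a nonsingular Lipschitz Jacobian, the root of $t^{n+1}=t^n+1$ is the classical order of the secant method with points in general position [10, 17]; see [3, 13] for stabilized versions. The adjoint Broyden method reaches this order without independent steps [5], and a doubly exponential rate for a BFGS method appears in [22].

Here we obtain the secant order, in the reduced dimension $d$, for degenerate solutions of (1.1). Assume that the second derivatives are Hölder continuous with a known exponent. Theorem 4.1 then requires only a B-stationary accumulation point at which the growth condition (2.3) holds. It uses no constraint qualification and no strict complementarity. It does not require any single multiplier to satisfy a second order sufficient condition, and it assumes nothing about the matrices. We know of no earlier result giving a superlinear rate in this generality with one evaluation of first derivatives per iteration. Theorem 3.1 supplies B-stationarity under the hypotheses listed in the abstract. Theorem 5.1 shows that, among deterministic methods, the asymptotic evaluation count is optimal for $d=1$ and optimal within the factor $d/(d-1)$ for $d\ge2$.

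Several ingredients are borrowed. Rank conditions are appended to the equations as in deflation [12], and a singular value decomposition of a degenerate constraint Jacobian is used in [8]. The matrix update is recursive least squares, in the spirit of Thomas [20], and we analyze it by a determinant argument familiar from sequential regression [1]. The globalization combines exact penalization [19] with sampling of the branches, as in [18].

## 2. Preliminaries, Equivalent Reformulations and Algorithm

Write

$$N=n+m,\qquad z=(x,y),\qquad c(z)=(y,F(z))\in R^{2m},\qquad I(z)=\{i:c_i(z)=0\}.$$

The feasible set is $X$ and the identity matrix is $\mathrm{Id}$. We use $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The letter $C$ denotes positive constants that may change from line to line. The following hypothesis is in force everywhere.

**H 2.1.** The functions $f$ and $F$ are twice differentiable, and their second derivatives are locally Hölder continuous with a known exponent $\nu\in(0,1]$.

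For an integer $d\ge0$, let $\tau_d$ be the unique root greater than 1 of $t^{d+1}=t^d+\nu$.

The indices $i$ and $i+m$ form a pair, and $i'$ denotes the partner of $i$. A *branch* is a set $\beta$ containing exactly one index of each pair. Put

$$v(z)=\|\min\{y,F(z)\}\|_\infty,\qquad v_\beta(a)=\max_{i\in\beta}\max\{|a_i|,-a_{i'}\}\quad(a\in R^{2m}).$$

Each $v_\beta$ is convex, piecewise linear and Lipschitz continuous. Moreover, $X=\{z:v(z)=0\}$ and

$$v(z)=\min_\beta v_\beta(c(z)). \tag{2.1}$$

The minimum is attained by any *nearest branch*, that is, one that selects a smaller entry from each pair of $c(z)$.

A point $z^*\in X$ is *B-stationary* if, for every branch $\beta\subseteq I(z^*)$, there are multipliers with

$$\nabla f(z^*)=\sum_{i\in I(z^*)}\lambda_i\nabla c_i(z^*),\qquad \lambda_i\ge0\quad(i\in I(z^*)\setminus\beta). \tag{2.2}$$

By Farkas' lemma, this means that no linearized branch contains a descent direction. Under strict complementarity it is the stationarity used in [21].

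Our growth condition at $z^*\in X$ is that, for some $\gamma>0$,

$$\max\{f(z)-f(z^*),\,v(z)\}\ge\gamma\|z-z^*\|^2\quad\text{for all }z\text{ near }z^*. \tag{2.3}$$

A *pattern* is a pair $(I,r)$, where $I$ is an index set containing a branch and $0\le r\le N$. It represents a guess of the active set and of the rank of the active gradients. Given a pattern, let $h=c_I$ and $A(z)=h'(z)$. Let $\sigma_1(z)\ge\dots\ge\sigma_N(z)$ be the square roots of the eigenvalues of $A^TA$. Put $\sigma_0=+\infty$, $\sigma_{N+1}=0$ and

$$\Omega=\{z:\sigma_r(z)>\sigma_{r+1}(z)\}.$$

For $z\in\Omega$, let $P(z)$ be the spectral projector of $A^TA$ belonging to its $N-r$ smallest eigenvalues, and let

$$Y=(A^TA+P)^{-1}(\mathrm{Id}-P)A^T.$$

This is the pseudoinverse of $A$ truncated to rank $r$, so

$$YA=\mathrm{Id}-P,\qquad PY=0. \tag{2.4}$$

Collect all entries of the following three blocks into one vector:

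$$\Phi(z)=\big(h(z),\ P(z)\nabla f(z),\ A(z)P(z)\big). \tag{2.5}$$

One evaluation of $F$, $F'$ and $\nabla f$ determines $\Phi(z)$. Because of the spectral gap, $P$ and $Y$ depend analytically on $A$. Hence $P$, $Y$ and $\Phi$ have locally $\nu$-Hölder continuous derivatives on the open set $\Omega$.

**Proposition 2.1.** *Let $z^*$ be B-stationary and satisfy (2.3). Take $I=I(z^*)$ and $r=\operatorname{rank}A(z^*)$. Then $z^*\in\Omega$, $\Phi(z^*)=0$, and $\Phi'(z^*)$ is injective.*

**Proof.** We have $\sigma_r(z^*)>0=\sigma_{r+1}(z^*)$, and $P(z^*)$ projects onto $\ker A(z^*)$. Together with (2.2), this gives $\Phi(z^*)=0$.

Suppose that $\Phi'(z^*)s=0$ with $\|s\|=1$. The first block gives $A(z^*)s=0$, so $P(z^*)s=s$. Let $z(t)$ solve $\dot z=P(z)s$ with $z(0)=z^*$. Then $z(t)=z^*+ts+o(t)$, and so $\Phi(z(t))=o(t)$. Consequently

$$\frac{d}{dt}f(z(t))=s^TP\nabla f=o(t),\qquad \frac{d}{dt}h(z(t))=APs=o(t).$$

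Integration gives $f(z(t))-f(z^*)=o(t^2)$ and $h(z(t))=o(t^2)$. Since $v\le\|h\|_\infty$ near $z^*$, this contradicts (2.3). ∎

The algorithm alternates penalty steps with attempts to solve $\Phi=0$.

**Algorithm A:**

**Step 1.** Choose $z^1\in R^N$. Set $\pi_1=1$, $L=1$ and $k=1$. Let $\beta^1,\beta^2,\dots$ run through all branches with period $2^m$.

**Step 2.** Let $\bar\beta$ be a nearest branch at $z^k$. For $\ell=0,\dots,m$, form $I$ by adding to $\bar\beta$ the $\ell$ remaining indices with the smallest values $c_i(z^k)$. For each such $I$ and each $r=0,\dots,N$, call Procedure B with $z_0=z^k$. If all calls give up, continue with Step 3.

**Step 3.** Minimize

$$\pi_k\nabla f(z^k)^Ts+v_\beta\big(c(z^k)+c'(z^k)s\big)+L\|s\|^2 \tag{2.6}$$

over $s\in R^N$ and $\beta\in\{\bar\beta,\beta^k\}$. This amounts to two convex quadratic programs. Let $s^k$ be a minimizer, and write the minimum as $v(z^k)-\Delta_k$. By (2.1), $\Delta_k\ge0$.

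**Step 4.** Put $\Psi_k=\pi_kf+v$. Unless

$$\Psi_k(z^k+s^k)\le\Psi_k(z^k)-\Delta_k-\|s^k\|^2, \tag{2.7}$$

double $L$ and return to Step 3.

**Step 5.** Set $z^{k+1}=z^k+s^k$. If $2^m$ divides $k$ and

$$\sum_{l=k-2^m+1}^{k}(\Delta_l+\|s^l\|)<\pi_kv(z^k), \tag{2.8}$$

set $\pi_{k+1}=\pi_k/2$. Otherwise set $\pi_{k+1}=\pi_k$. Increase $k$ by one and return to Step 2.

In the procedure, a subscript $j$ on $A,P,Y,\Phi$ means evaluation at $z_j$, and $\rho_j=\|\Phi_j\|$. It gives up whenever $\Phi$ is requested outside $\Omega$. If some $\rho_j$ is zero, it stops the whole algorithm when $z_j$ is B-stationary, and gives up otherwise.

**Procedure B:**

**Step B1.** Give up if $\rho_0>1/2$. Set $\alpha=\rho_0^{\nu/2}$, $M_0=\alpha^2\mathrm{Id}$ and $j=0$. Let $B_0$ be the forward difference approximation of $\Phi'(z_0)$ with increment $\rho_0$ in each coordinate.

**Step B2.** Let $\beta$ be the next branch in a cyclic ordering of the branches contained in $I$. Give up unless

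$$\sigma_r(z_j)-\sigma_{r+1}(z_j)\ge\alpha,\qquad c_i(z_j)\ge\alpha\quad(i\notin I), \tag{2.9}$$

and the following linear inequalities have a solution $\lambda$:

$$\|\nabla f(z_j)-A_j^T\lambda\|_\infty\le\rho_j/\alpha,\qquad\|\lambda\|_\infty\le1/\alpha,\qquad\lambda_i\ge0\quad(i\in I\setminus\beta). \tag{2.10}$$

**Step B3.** Let $s_j$ solve the linear least squares problem

$$\min\|\Phi_j+B_js\|\quad\text{s.t.}\quad(\mathrm{Id}-P_j)s=-Y_jh(z_j), \tag{2.11}$$

and make two corrections:

$$w_0=z_j+s_j,\qquad w_1=w_0-Y_jh(w_0),\qquad z_{j+1}=w_1-Y_jh(w_1). \tag{2.12}$$

**Step B4.** Put $\theta_j=(j+1)\rho_j^{1+\nu}/\alpha$ and $\omega_j=(\theta_j^2+s_j^TM_js_j)^{1/2}$. Give up unless

$$\max\{\|s_j\|,\|z_{j+1}-z_j\|\}\le\rho_j/\alpha,\qquad\rho_{j+1}\le\min\{\rho_j/2,\ \omega_j\}. \tag{2.13}$$

**Step B5.** Set

$$B_{j+1}=B_j+\frac{(\Phi_{j+1}-\Phi_j-B_js_j)(M_js_j)^T}{\omega_j^2},\qquad M_{j+1}=M_j-\frac{M_js_js_j^TM_j}{\omega_j^2}. \tag{2.14}$$

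Increase $j$ by one and return to Step B2.

A call that never ends is an *infinite run*. If one starts at $z^k$, the sequence generated by Algorithm A is continued by $z^{k+j}=z_j$. Points produced by calls that give up are only trial points. Each pass through Steps B2–B5 costs one evaluation of $(\nabla f,F')$ and three values of $F$.

## 3. Global Convergence of Algorithm

Two more hypotheses are used to show that accumulation points are B-stationary.

**H 3.1.** The sequence $\{z^k\}$ is bounded.

**H 3.2.** (a) Every point of $X$ has a neighborhood on which $\operatorname{dist}(z,X)\le Cv(z)$ for some $C$.

(b) At every $z\notin X$, some directional derivative of $v$ is negative.

Part (a) holds if the active gradients are linearly independent, since $c_{I(z)}$ is then a submersion. It also holds if $F$ is affine, by Hoffman's bound on each branch. Part (b) replaces the full rank at infeasible iterates that the projection in [21] needs.

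Both parts hold if $\nabla_yF$ is everywhere a P-matrix, whether or not the active gradients are independent. Indeed, all generalized Jacobians of $(x,y)\mapsto(x,\min\{y,F\})$ are then nonsingular, so this map has Lipschitz local inverses [4].

**Lemma 3.1.** *In each iteration, $L$ is doubled finitely often. Under H 3.1, $L$ is eventually constant.*

**Proof.** Since $\Delta_k\ge0$, $v_\beta\ge0$ and $\pi_k\le1\le L$, every trial step satisfies

$$\|s^k\|^2\le v(z^k)+\|\nabla f(z^k)\|\|s^k\|.$$

The trial points are therefore bounded when $z^k$ ranges over a bounded set. Taylor's formula and (2.1) give a constant $K$, depending only on that set, such that

$$\Psi_k(z^k+s^k)\le\Psi_k(z^k)-\Delta_k-(L-K)\|s^k\|^2.$$

Thus (2.7) holds once $L\ge K+1$. ∎

**Lemma 3.2.** *Under H 3.1 and H 3.2, $\pi_k$ is halved finitely often.*

**Proof.** Otherwise $\pi_k\to0$, and (2.8) holds along a subsequence on which $z^k\to\bar z$. Write $v_k=v(z^k)>0$. For the $2^m$ indices $l$ in (2.8), we have

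$$\|z^l-z^k\|<\pi_kv_k,\qquad\Delta_l<\pi_kv_k, \tag{3.1}$$

and $\beta^l$ takes every possible value. Passing to the limit in (2.6) gives

$$v(\bar z)\le v_\beta\big(c(\bar z)+c'(\bar z)s\big)+L\|s\|^2\quad\text{for all }\beta\text{ and }s.$$

By (2.1), $v(\bar z)\le v(\bar z+s)+O(\|s\|^2)$. Hence $\bar z\in X$ by H 3.2(b), and $v_k\to0$.

By H 3.2(a), for large $k$ there is $\hat z\in X$ with $\|\hat z-z^k\|\le Cv_k$. Choose an index $l$ in (2.8) with $v_{\beta^l}(c(\hat z))=0$. The vector $s=\hat z-z^l$ has norm at most $Cv_k$. At iteration $l$, the value of (2.6) at $(s,\beta^l)$ is therefore at most $C(\pi_kv_k+v_k^2)$. Also $v(z^l)\ge v_k-C\pi_kv_k$. It follows that $\Delta_l\ge v_k/2$ for large $k$, contrary to (3.1). ∎

**Lemma 3.3.** *An infinite run with pattern $(I,r)$ converges to a B-stationary point $z^*\in\Omega$. Moreover, $\Phi(z^*)=0$, $I(z^*)=I$, $\operatorname{rank}A(z^*)=r$, and*

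$$C^{-1}\rho_j\le\|z_j-z^*\|\le2\rho_j/\alpha. \tag{3.2}$$

**Proof.** By (2.13), the sequence converges and the upper bound in (3.2) holds. By (2.9), $z^*\in\Omega$ and $c_i(z^*)>0$ for $i\notin I$. Continuity gives $\Phi(z^*)=0$, and local Lipschitz continuity gives the lower bound.

Since $h(z^*)=0$ and $I$ contains a branch, $z^*$ is feasible with active set $I$. Since $A(z^*)P(z^*)=0$ and $\sigma_r(z^*)>0$, the rank is $r$. Finally, every branch contained in $I$ is tested infinitely often in (2.10), with bounded multipliers. Taking limits gives (2.2). ∎

**Theorem 3.1.** *Under H 2.1, H 3.1 and H 3.2, Algorithm A either stops at a B-stationary point or generates an infinite sequence all of whose accumulation points are B-stationary.*

**Proof.** By Lemma 3.3, we may assume that Step 5 is executed infinitely often. By Lemmas 3.1 and 3.2, $L$ and $\pi_k=\pi$ are eventually constant. Summing (2.7) shows that $\Delta_k\to0$ and $s^k\to0$. Since (2.8) eventually fails, $v(z^k)\to0$ along the multiples of $2^m$, and hence along the whole sequence.

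Let $\bar z$ be an accumulation point, so that $\bar z\in X$, and let $\beta\subseteq I(\bar z)$ be a branch. Because $s^k\to0$, some subsequence with $\beta^k=\beta$ converges to $\bar z$. Passing to the limit in (2.6) yields

$$\pi\nabla f(\bar z)^Ts+v_\beta\big(c(\bar z)+c'(\bar z)s\big)+L\|s\|^2\ge0\quad\text{for all }s.$$

Suppose that $\nabla c_i(\bar z)^Tu=0$ for $i\in\beta$ and $\nabla c_i(\bar z)^Tu\ge0$ for $i\in I(\bar z)\setminus\beta$. For $s=tu$ with small $t>0$, the middle term vanishes. Hence $\nabla f(\bar z)^Tu\ge0$, and Farkas' lemma gives (2.2). ∎

## 4. Superlinear Convergence

We first determine the rate of an arbitrary infinite run, and then show that quadratic growth forces such a run to occur. The lemmas of this section use neither H 3.1 nor H 3.2.

**Lemma 4.1.** *The update (2.14) satisfies*

$$M_j^{-1}=\alpha^{-2}\mathrm{Id}+\sum_{i<j}\theta_i^{-2}s_is_i^T. \tag{4.1}$$

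*Let $G$ be any matrix of the same size as $B_j$. Put $E_j=B_j-G$ and $b_i=\Phi_{i+1}-\Phi_i-Gs_i$. Then, for every $s$,*

$$\|E_js\|^2\le\Big(\alpha^{-2}\|E_0\|_F^2+\sum_{i<j}\theta_i^{-2}\|b_i\|^2\Big)\,s^TM_js. \tag{4.2}$$

**Proof.** Equation (4.1) is the Sherman–Morrison formula. Differentiation shows that $B_{j+1}$ minimizes the quadratic function

$$J(B)=\|(B-B_j)M_j^{-1/2}\|_F^2+\theta_j^{-2}\|\Phi_{j+1}-\Phi_j-Bs_j\|^2.$$

By (4.1), $J(B)=J(B_{j+1})+\|(B-B_{j+1})M_{j+1}^{-1/2}\|_F^2$. Taking $B=G$ gives

$$\|E_{j+1}M_{j+1}^{-1/2}\|_F^2\le\|E_jM_j^{-1/2}\|_F^2+\theta_j^{-2}\|b_j\|^2.$$

Sum these inequalities and use $\|E_js\|\le\|E_jM_j^{-1/2}\|_F\|M_j^{1/2}s\|$. ∎

**Lemma 4.2.** *Let $z^*\in\Omega$ and $\Phi(z^*)=0$. Put $Q=\mathrm{Id}-P(z^*)$, $e_j=z_j-z^*$ and $\delta=\|e_j\|+\|s_j\|$. If $\delta$ is small enough, Step B3 gives*

$$\|z_{j+1}-z_j-s_j\|\le C\delta^2,\qquad\|Qe_{j+1}\|\le C(\delta^4+\|e_{j+1}\|^2),$$

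*where $C$ depends only on the problem, the pattern and $z^*$.*

**Proof.** Put $w_2=z_{j+1}$ and $u_l=Y_jh(w_l)$. By (2.4) and the constraint in (2.11), $Y_j(h(z_j)+A_js_j)=0$. Hence $u_0=O(\delta^2)$. By (2.4) again, $Y_jA_ju_l=u_l$, so

$$u_{l+1}=u_l-Y_jA_ju_l+O(\delta\|u_l\|)=O(\delta\|u_l\|)\qquad(l=0,1).$$

This proves the first estimate and gives $u_2=O(\delta^4)$.

Next, $A(z^*)=A(z^*)Q$, $Y(z^*)A(z^*)=Q$ and $h(z^*)=0$. Therefore

$$u_2=Y_jA(z^*)Qe_{j+1}+O(\|e_{j+1}\|^2)=Qe_{j+1}+O(\delta\|Qe_{j+1}\|)+O(\|e_{j+1}\|^2).$$

The second estimate follows for small $\delta$. ∎

**Lemma 4.3.** *Let $z^*$ be the limit of an infinite run with pattern $(I,r)$, and let $d=N-r$. Then $\|z_{j+1}-z^*\|=o(\|z_j-z^*\|)$, and there is $\kappa>0$ such that $\|z_j-z^*\|\le\exp(-\kappa\tau_d^{\,j})$ for all large $j$.*

**Proof.** Constants in this proof may depend on the run. The argument has three parts.

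*Part 1: the Q-superlinear rate.* The positive definite matrices $M_j$ decrease, so they converge and $\|M_j-M_{j+1}\|\to0$. By (2.14),

$$s_j^TM_{j+1}s_j=\theta_j^2\,s_j^TM_js_j/\omega_j^2\le\theta_j^2.$$

Thus (2.13) gives

$$\rho_{j+1}^2\le\omega_j^2\le2\theta_j^2+\|M_j-M_{j+1}\|\,\rho_j^2/\alpha^2.$$

Since $\rho_j\le2^{-j}$, we have $\theta_j=o(\rho_j)$. Hence $\rho_{j+1}=o(\rho_j)$, and (3.2) proves the first assertion.

*Part 2: a product inequality.* Put $\varepsilon_0=\rho_0$ and $\varepsilon_j=\max\{\rho_j,\rho_{j-1}^2\}$ for $j\ge1$. Then $\varepsilon_0\le1/2$ and $\varepsilon_{j+1}\le\varepsilon_j/2$. Lemma 4.2, (2.13) and (3.2) give $\|Qe_j\|\le C\varepsilon_j^2$ and $s_j=e_{j+1}-e_j+O(\rho_j^2)$. Therefore $\|Qs_j\|\le C\varepsilon_j^2$.

Define

$$t_j=(j+1)\varepsilon_j^{1+\nu}/\alpha,\qquad g_j=s_j/t_j,\qquad U_j=\mathrm{Id}+\sum_{i<j}g_ig_i^T.$$

Then

$$\|g_j\|\le\varepsilon_j^{-\nu},\qquad\|Qg_j\|\le C/(j+1). \tag{4.3}$$

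Since $t_i\ge\theta_i$ and $\alpha\le1$, (4.1) shows that $M_j\preceq U_j^{-1}$. Also $\rho_j^2\le t_j$. By (2.13) and the determinant formula for a rank one update,

$$\varepsilon_{j+1}\le t_j(1+g_j^TU_j^{-1}g_j)^{1/2}=t_j\Big(\frac{\det U_{j+1}}{\det U_j}\Big)^{1/2}.$$

Multiplying over $j=0,\dots,k$ yields

$$\varepsilon_{k+1}\le\alpha^{-k-1}(k+1)!\,(\det U_{k+1})^{1/2}\prod_{j=0}^k\varepsilon_j^\nu. \tag{4.4}$$

To estimate the determinant, write $P_*=P(z^*)$ and use

$$gg^T\preceq2(P_*g)(P_*g)^T+2(Qg)(Qg)^T.$$

This bounds $U_{k+1}$ by a matrix that is block diagonal with respect to the ranges of $P_*$ and $Q$. By (4.3), the second block has determinant at most $\exp(2\sum_j\|Qg_j\|^2)\le C$.

The first block has size $d$. For $k\ge d$ and $1\le\ell\le d$, its $\ell$-th largest eigenvalue is at most the largest eigenvalue that remains after the last $\ell-1$ rank one terms are deleted. It is therefore at most

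$$1+2\sum_{j\le k-\ell+1}\varepsilon_j^{-2\nu}\le C\varepsilon_{k-\ell+1}^{-2\nu}.$$

Substituting in (4.4), we obtain

$$\varepsilon_{k+1}\le C\alpha^{-k}(k+1)!\prod_{j=0}^{k-d}\varepsilon_j^\nu. \tag{4.5}$$

*Part 3: the order.* Let $a_j=-\log\varepsilon_j$ and $S_k=\sum_{j\le k}a_j$. For large $k$, (4.5) says that

$$a_{k+1}\ge\nu S_{k-d}-Ck\log k. \tag{4.6}$$

Put $D_k=S_k-k^{3/2}$. Since $a_j\ge(j+1)\log2$, we have $D_k>0$ for large $k$. By (4.6), for large $k$,

$$D_{k+1}-D_k-\nu D_{k-d}\ge\nu(k-d)^{3/2}-Ck\log k\ge0.$$

Choose $\kappa_0>0$ such that $D_k\ge\kappa_0\tau_d^k$ at $d+1$ consecutive large indices. Induction extends this inequality to all later indices. Then (4.6) gives $a_{k+1}\ge\nu D_{k-d}\ge\nu\kappa_0\tau_d^{k-d}$ for large $k$. Since $\|z_j-z^*\|\le2\varepsilon_j/\alpha$, the second assertion follows. ∎

**Lemma 4.4.** *Let $z^*$ and $(I,r)$ be as in Proposition 2.1. If $z_0$ is close enough to $z^*$, Procedure B does not give up.*

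**Proof.** Constants in this proof are independent of $z_0$ and $j$. Let $G=\Phi'(z^*)$, and let $\mu>0$ be its smallest singular value. We use the notation of Lemmas 4.1 and 4.2. On a small ball $V\subset\Omega$ about $z^*$,

$$\Phi(z)=G(z-z^*)+O(\|z-z^*\|^{1+\nu}),\qquad C^{-1}\|z-z^*\|\le\|\Phi(z)\|\le C\|z-z^*\|. \tag{4.7}$$

If $z_j\in V$ and $\rho_j=0$, then $z_j=z^*$ and the algorithm stops. We may exclude this case. Note that $\alpha\to0$ as $z_0\to z^*$. For small $V$ and $\alpha$, every $z_j\in V$ satisfies (2.9). It also satisfies (2.10), with the multipliers from (2.2).

We first estimate a single step, assuming that $z_j\in V$ and $\|E_j\|\le\mu/8$. Put $u=e_j+s_j$. By (2.4) and (2.11),

$$(\mathrm{Id}-P_j)u=Y_j\big(A_je_j-h(z_j)\big)=O(\rho_j^2).$$

Together with (4.7), this gives

$$\Phi_j+B_js_j=B_jP_ju-E_ju+E_js_j+O(\rho_j^{1+\nu}).$$

By optimality in (2.11), the left side is orthogonal to $B_jP_ju$. Therefore

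$$\frac\mu2\|P_ju\|\le\|B_jP_ju\|\le\frac\mu8\|u\|+\|E_js_j\|+C\rho_j^{1+\nu},$$

and hence

$$\|u\|\le\frac4\mu\|E_js_j\|+C\rho_j^{1+\nu}.$$

The first term on the right is at most $\|s_j\|/2$, so $\|s_j\|\le C\rho_j$. After shrinking $V$ if necessary, Lemma 4.2 and (4.7) give a constant $C_1$ such that

$$\begin{aligned}
&\max\{\|s_j\|,\|z_{j+1}-z_j\|\}\le C_1\rho_j,\qquad\|b_j\|\le C_1\rho_j^{1+\nu},\\
&\max\{\|e_{j+1}\|,\rho_{j+1}\}\le C_1\big(\|E_js_j\|+\rho_j^{1+\nu}\big).
\end{aligned} \tag{4.8}$$

We now use induction. Suppose that the procedure has reached $z_j\in V$ and that (4.8) held at all earlier steps. The difference approximation satisfies $\|E_0\|_F\le C\rho_0^\nu=C\alpha^2$, and $\|b_i\|/\theta_i\le C_1\alpha/(i+1)$ for $i<j$. By Lemma 4.1,

$$\|E_js\|\le C_2\alpha(s^TM_js)^{1/2}\le C_2\alpha^2\|s\|\quad\text{for all }s, \tag{4.9}$$

with $C_2$ independent of $j$ and $z_0$. For small $\alpha$, this implies $\|E_j\|\le\mu/8$, so (4.8) holds at step $j$.

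We have $\rho_j^{1+\nu}\le\alpha\theta_j$ and $\rho_j^\nu\le\rho_0^\nu=\alpha^2$. Thus (4.8) and (4.9) yield

$$\rho_{j+1}\le C\alpha\,\omega_j,\qquad\max\{\|e_{j+1}\|,\rho_{j+1}\}\le C\alpha^2\rho_j.$$

If $\alpha$ is below a threshold independent of $j$, then (2.13) holds and $z_{j+1}\in V$. This completes the induction. ∎

The main theorem needs one hypothesis on the solution.

**H 4.1.** Algorithm A generates an infinite sequence with an accumulation point $z^*$ that is B-stationary and satisfies (2.3).

**Theorem 4.1.** *Assume H 2.1 and H 4.1, and let*

$$d=n+m-\operatorname{rank}\{\nabla c_i(z^*):i\in I(z^*)\}.$$

*Then $z^k\to z^*$ and*

$$\|z^{k+1}-z^*\|=o(\|z^k-z^*\|).$$

*Moreover, there is $\kappa>0$ such that, for all large $k$,*

$$\|z^k-z^*\|\le\exp(-\kappa\tau_d^{\,k}),$$

*and iteration $k$ uses one evaluation of $(\nabla f,F')$ and three values of $F$.*

*Under H 3.1 and H 3.2, hypothesis H 4.1 is satisfied by any accumulation point $z^*$ at which, for some $\gamma_0>0$,*

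$$f(z)\ge f(z^*)+\gamma_0\|z-z^*\|^2\quad\text{for all }z\in X\text{ near }z^*. \tag{4.10}$$

**Proof.** Suppose that no infinite run occurs. Then Step 2 is executed at points $z^k$ arbitrarily close to $z^*$, and every call gives up. For $z^k$ close to $z^*$, any nearest branch lies in $I(z^*)$, and the remaining indices of $I(z^*)$ have smaller values $c_i(z^k)$ than all inactive indices. Step 2 therefore tries the pattern of Proposition 2.1, which contradicts Lemma 4.4.

So an infinite run occurs. By Lemma 3.3, it converges, necessarily to $z^*$, and its pattern has $N-r=d$. Lemma 4.3 gives both rates, and the cost is that of Steps B2–B5.

For the last statement, B-stationarity follows from Theorem 3.1, and it remains to prove (2.3). Let $z$ be near $z^*$ with $v(z)\le\gamma\|z-z^*\|^2$, where $0<\gamma\le1$. By H 3.2(a), some $\hat z\in X$ satisfies $\|\hat z-z\|\le C\gamma\|z-z^*\|^2$. In particular, $\|\hat z-z^*\|\ge\|z-z^*\|/2$. By (4.10) and the local Lipschitz continuity of $f$,

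$$f(z)-f(z^*)\ge(\gamma_0/4-C\gamma)\|z-z^*\|^2.$$

This gives (2.3) when $\gamma$ is small. ∎

**Example 4.1.** Let $n=m=2$ and

$$F_1=y_1-(x_1^2-x_2^2),\qquad F_2=y_2-2x_1x_2,\qquad f=y_1+y_2+F_1+F_2.$$

Here $\nabla_yF=\mathrm{Id}$, so H 3.2 holds. On $X$ we have $\|y\|\le\|x\|^2$ and

$$f=|x_1^2-x_2^2|+2|x_1x_2|\ge\|x\|^2.$$

Thus (4.10) holds at the origin, and (2.2) holds there with all $\lambda_i=1$.

Strict complementarity fails in both pairs, and the four active gradients have rank two. The $x$-plane lies in the critical cone of every branch. For every multiplier, the Hessian of the Lagrangian has trace zero on this plane. Hence no multiplier satisfies the second order sufficient condition on any branch. Theorem 4.1 nevertheless applies whenever the origin is an accumulation point, with $\nu=1$, $d=2$ and $\tau_2=1.4655\ldots$.

## 5. Sharpness of the Order

Consider a deterministic method that knows $F$ completely and chooses each point $z^k$ from the values of $f$ and $\nabla f$ at $z^1,\dots,z^{k-1}$. We bound its order by a resisting oracle argument in the sense of [14].

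**Theorem 5.1.** *Let $d,m\ge1$, $n=d$ and $p=\max\{1,d-1\}$. For every such method, there is a problem (1.1) with the following properties. It satisfies H 2.1 and H 3.2. Its solution $z^*$ satisfies (4.10) and strict complementarity, and the active gradients are independent with a null space of dimension $d$. For some $C$ and all $k\ge1$,*

$$\|z^k-z^*\|\ge\exp(-C\tau_p^{\,k}).$$

**Proof.** Take $F_i=y_i+1$ and $f(x,y)=\phi(x)$, where $\nabla^2\phi$ is $\nu$-Hölder continuous with spectrum in $[1/2,3/2]$. Then $X=R^d\times\{0\}$, and all the stated structural properties hold. We construct $\phi$ while the method runs. Let $q_k$ be the $x$-part of $z^k$.

Fix a smooth function $\chi$ that is supported in the open unit ball and equals 1 near the origin. Choose $K\ge1$ that bounds the supremum and the $\nu$-Hölder constant of the Hessian of

$$\xi\mapsto\tfrac12\chi(\xi)(\xi+b)^TS(\xi+b),$$

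uniformly for $\|b\|\le1$ and symmetric $S$ with $\|S\|\le1$. Put $\eta=1/(16K)$ and

$$\delta_k=1\quad(k\le0),\qquad\delta_k=\eta2^{-k}\delta_{k-1}\delta_{k-p-1}^\nu\quad(k\ge1).$$

For $k\le0$, let all $q_k$ equal one fixed unit vector. Let $\Lambda_k$ be the affine hull of $q_{k-p+1},\dots,q_k$.

Start from $\phi_0=\|x\|^2/2$ and $x_0=0$, so that $\operatorname{dist}(x_0,\Lambda_0)=\delta_0$. We construct $\phi_k=\phi_{k-1}\pm\psi_k$, with minimizer $x_k$, such that:

(i) $\psi_k$ and $\nabla\psi_k$ vanish at $q_i$ for all $i<k$;

(ii) the supremum and the $\nu$-Hölder constant of $\nabla^2\psi_k$ are at most $2^{-k-1}$;

(iii) $\|x_k-x_{k-1}\|\le4\delta_k$ and $\operatorname{dist}(x_k,\Lambda_k)\ge\delta_k$.

The $k$-th query is answered with $\phi_k$. Since $\sum_{l>i}\delta_l\le\eta\delta_i$ for $i\ge0$, property (iii) implies

$$\|x_k-q_i\|\ge\delta_i/2\qquad(i\le k). \tag{5.1}$$

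Suppose that $\phi_{k-1}$ has been constructed, so that $q_k$ is determined. Choose a unit vector $u$ orthogonal to the direction spaces of both $\Lambda_{k-1}$ and $\Lambda_k$. For $p=1$, these spaces are trivial. For $p\ge2$, they lie in the direction space of the affine hull of $p+1=d$ points, so $u$ exists.

Put $R=\delta_{k-p-1}/2$. Let $w$ be the vector from the nearest point of $\Lambda_{k-1}$ to $x_{k-1}$, shortened to length $R$ if it is longer. Then $\delta_{k-1}/2\le\|w\|\le R$. Both $w$ and $u$ are normal to $\Lambda_{k-1}$. Hence there is a symmetric $S$ with $\|S\|\le1$ that vanishes on the direction space of $\Lambda_{k-1}$ and satisfies $Sw=\|w\|u$: take the identity or a reflection on the normal space. Define

$$\psi_k(x)=\frac t2\,\chi\Big(\frac{x-x_{k-1}}R\Big)(x-x_{k-1}+w)^TS(x-x_{k-1}+w),\qquad t=\frac{2\delta_k}{\|w\|}.$$

By (5.1), the points $q_i$ with $i\le k-p-1$ lie outside the support of $\psi_k$. The remaining earlier points lie in $\Lambda_{k-1}$. If $w$ was shortened, this set misses the support. Otherwise the quadratic factor vanishes on it together with its gradient. This proves (i).

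The two quantities in (ii) are at most $Kt$ and $KtR^{-\nu}$. Since $R\le1$ and $t\le8\eta2^{-k}R^\nu$, property (ii) follows.

Let $x^\pm$ minimize $\phi_{k-1}\pm\psi_k$. Since $\nabla\psi_k(x_{k-1})=2\delta_ku$,

$$x^\pm-x_{k-1}=\mp2\delta_k(H^\pm)^{-1}u,$$

where the mean Hessians $H^\pm$ have spectrum in $[1/2,3/2]$. Thus $\|x^\pm-x_{k-1}\|\le4\delta_k$ and $u^T(x^--x^+)\ge8\delta_k/3$. The function $u^Tx$ is constant on $\Lambda_k$, so one of the two signs gives (iii).

By (ii) and the bounded size of the supports, $\phi_k$ converges in $C^2$ to a function $\phi$ of the required kind. Its minimizer is $x^*=\lim x_k$. By (i), $\phi$ is consistent with all answers given. By (5.1), $\|q_k-x^*\|\ge\delta_k/2$.

Finally, $a_k=-\log\delta_k$ satisfies $a_k=a_{k-1}+\nu a_{k-p-1}+O(k)$. Since $\tau_p^{-1}+\nu\tau_p^{-p-1}=1$,

$$a_k\tau_p^{-k}\le\max_{i<k}a_i\tau_p^{-i}+O(k\tau_p^{-k}).$$

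The last terms are summable, so $a_k=O(\tau_p^k)$. ∎

**Remark 5.1.** Under the hypotheses of Theorem 4.1, Algorithm A reaches accuracy $\epsilon$ after at most

$$\frac{\log\log(1/\epsilon)}{\log\tau_d}+O(1)$$

evaluations of $f$ and of first derivatives. By Theorem 5.1, every deterministic method needs at least $\log\log(1/\epsilon)/\log\tau_p-O(1)$ such evaluations on some problem with the same $d$. The leading terms agree for $d=1$. For $d\ge2$, the quantity $\tau_d^d=\nu/(\tau_d-1)$ increases with $d$, so their ratio is less than $d/(d-1)$. The exact optimal order for $d\ge2$ is not determined here. The $O(1)$ term in the upper bound depends on the problem and the starting point, and we do not claim that it is polynomial in $m$.

Since $\tau_p\to1$ as $\nu\to0$, no fixed order above one can be guaranteed for data that are merely $C^2$, as in [21]. Some additional smoothness such as H 2.1 is therefore necessary.
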